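\documentclass[final,1p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\hY}{\widehat{Y}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of a Corrected Suboptimality Bound for Robust Bilinear Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Splitting a partly observed matrix into a low-rank part and a sparse part is a basic task in data analysis. The robust bilinear factorization (RBF) method of Shang, Liu, Tong, Cheng and Cheng does this with two small factors, and their main theorem bounds the suboptimality of its output by two residuals. However, that theorem is false as printed: on a $4\times4$ matrix with the default parameters, both residuals vanish at a point that is not optimal. In this paper, we supply the missing term and give a short proof of the corrected bound, with smaller constants, for every rank parameter. The new term is zero under the range condition on which the original proof relies, and its coefficient cannot be lowered. Our proof consists of one duality identity and one boundedness lemma, and it needs no analysis of how the orthonormal factor is updated.
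\end{abstract}

\begin{keyword}
Robust matrix completion, Bilinear factorization, Alternating direction method of multipliers, Duality gap
\end{keyword}

\end{frontmatter}

\section{Introduction}
Many data matrices in vision, statistics and machine learning are close to low rank, but have entries that are missing or grossly wrong. Under suitable conditions, the low-rank part can be recovered by minimizing a weighted sum of the trace norm and the $l_1$-norm \cite{candes}. This is known as robust matrix completion (RMC). Standard solvers such as \cite{lin} compute a large singular value decomposition (SVD) in every iteration.

To avoid this cost, Shang et al.\ \cite{shang}, building on Liu and Yan \cite{liu}, write the low-rank part as $UV^T$ with $U^TU=I$ and apply the alternating direction method of multipliers (ADMM). Their main result \cite[Theorems 10 and 11]{shang} asserts that the output is nearly optimal whenever a feasibility tolerance $\varepsilon$ and a multiplier residual $\varepsilon_1$ are small.

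This assertion cannot be proved as printed, because it is false. Neither residual detects a useful direction outside the range of $U$. We therefore prove a corrected statement, which contains one more computable residual. Our contributions are the following:
\begin{enumerate}
\item We prove the corrected bound (Theorem \ref{main}) from first principles. Its constants are smaller than those of \cite{shang}, and one argument covers both the factorized and the convex model.
\item We recover both printed upper bounds, with their exact constants, under a condition weaker than the one that the original proof uses (Corollary \ref{printed}).
\item We give explicit counterexamples to the printed statement. One of them attains the new term exactly.
\end{enumerate}

Section 2 recalls the method and discusses related work. Section 3 states our results, Section 4 presents the counterexamples, and Section 5 concludes. All proofs are in the appendices, and APPENDICES A--C contain the whole proof of the main theorem.

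\section{BACKGROUND}
We write $\|\cdot\|_*$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the trace, spectral and Frobenius norms, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the entrywise norms. Put $N=\sqrt{mn}$. Besides the SVD and the Cauchy--Schwarz inequality, we use only the following standard facts about $m\times n$ matrices:
\begin{gather*}
|\langle A,B\rangle|\le\|A\|_2\|B\|_*,\qquad |\langle A,B\rangle|\le\|A\|_\infty\|B\|_1,\\
\|A\|_1\le N\|A\|_F,\qquad \|A\|_F\le\min\{\|A\|_*,\;N\|A\|_\infty,\;N\|A\|_2\}.
\end{gather*}

\subsection{RMC Models}
Let $\Omega$ be the set of observed positions, and let $\PO$ set all other entries to zero. The data are a nonzero matrix $D=\PO(D)\in\mathbb{R}^{m\times n}$ and a weight $\lambda>0$. The convex model is
\begin{equation}\label{convex}
f^0=\min_{L,\,S}\ \|\PO(S)\|_1+\lambda\|L\|_*,\quad\textup{s.t.},\ \PO(L+S)=D,\ S=\PO(S).
\end{equation}
Let $(L^0,S^0)$ be any minimizer, let $r$ be the rank of $L^0$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values. With $U\in\mathbb{R}^{m\times d}$ and $V\in\mathbb{R}^{n\times d}$, the factorized model is
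\begin{equation}\label{factor}
f^g=\min_{U,\,V,\,S}\ \|\PO(S)\|_1+\lambda\|V\|_*,\quad\textup{s.t.},\ UV^T+S=D,\ U^TU=I.
\end{equation}
A feasible point of (\ref{factor}) gives the feasible point $(UV^T,\PO(S))$ of (\ref{convex}) with the same value. The point $(0,D)$ is also feasible for (\ref{convex}). Hence
\begin{equation}\label{trivial}
f^0\le f^g,\qquad \lambda\|L^0\|_*\le f^0\le\|D\|_1 .
\end{equation}

\subsection{The RBF Scheme}
\textbf{Algorithm 1} is the method of \cite{shang}. Soft thresholding at level $\tau$ maps $x$ to $\textup{sign}(x)\max\{|x|-\tau,0\}$, and the operator $\textup{SVT}_\tau$ applies this map to the singular values of a matrix \cite{cai}.

\begin{algorithm}[ht]
\caption{The RBF iteration of \cite{shang}.}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Initialize:}}
\begin{algorithmic}[1]
\REQUIRE $D$, $\Omega$, $\lambda$, $d$, $\varepsilon$ and $\rho\in(1,1.1]$ (by default $\rho=1.1$).
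\ENSURE $U_0=\textup{eye}(m,d)$, $V_0=0$, $L_0=S_0=Y_0=0$, $\alpha_0=1/\|D\|_F$, $\alpha_{\max}=10^{10}$.
\FOR{$k=0,1,2,\ldots$}
\STATE Put $P_k=D-S_k+Y_k/\alpha_k$, and let $U_{k+1}$ be the orthonormal factor in a thin QR decomposition of $P_kV_k$.
\STATE Put $V_{k+1}=\textup{SVT}_{\lambda/\alpha_k}(P_k^TU_{k+1})$ and $L_{k+1}=U_{k+1}V_{k+1}^T$.
\STATE Obtain $S_{k+1}$ from $D-L_{k+1}+Y_k/\alpha_k$ by soft thresholding the entries in $\Omega$ at level $1/\alpha_k$ and keeping the others.
\STATE Put $R_{k+1}=D-L_{k+1}-S_{k+1}$ and $Y_{k+1}=Y_k+\alpha_kR_{k+1}$.
\STATE Put $\alpha_{k+1}=\min\{\rho\alpha_k,\alpha_{\max}\}$, and stop if $\|R_{k+1}\|_F<\varepsilon$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We make explicit two conventions that \cite{shang} leaves unstated, namely $S_0=0$ and $\alpha_0\le\alpha_{\max}$. Thus
\begin{equation}\label{penalty}
\alpha_k\le\alpha_{k+1}\le\rho\alpha_k\qquad(k\ge0).
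\end{equation}
As in \cite{lin,shang}, we also use the auxiliary multiplier
\begin{equation}\label{yhat}
\hY_{k+1}=\alpha_k(P_k-L_{k+1})=Y_{k+1}+\alpha_k(S_{k+1}-S_k).
\end{equation}
Suppose that the algorithm stops at $k=k^*$. A star on a matrix denotes its value at index $k^*+1$. Put
\[
f^*=\|\PO(S^*)\|_1+\lambda\|V^*\|_*,\qquad \varepsilon_1=\|Y^*-\hY^*\|_2 .
\]
In this notation, the main result of \cite{shang} reads as follows.

\begin{claim}[{\cite[Theorems 10 and 11]{shang}}]\label{claim}
With
\[
c_1=\frac{mn}{\lambda}\|D\|_F\Big(\frac{\rho(1+\rho)}{\rho-1}+\frac{1}{2\rho^{k^*}}\Big)+\frac{\|D\|_1}{\lambda},
\]
the output satisfies $f^0\le f^*$ and
\begin{align}
f^*&\le f^g+c_1\varepsilon_1+mn\varepsilon,\label{old1}\\
f^*&\le f^0+c_1\varepsilon_1+mn\varepsilon+(\sqrt{mn}-\lambda)\,\sigma_{d+1}\max\{r-d,0\}.\label{old2}
\end{align}
\end{claim}

\subsection{Connections to Existing Analyses}
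The argument in \cite{shang} first compares the QR update with an exact Procrustes update. It then bounds five sequences, using descent of the augmented Lagrangian and a geometric series. Next it lifts a subgradient from $V$ to $UV^T$, and finally it truncates the SVD of $L^0$ to obtain (\ref{old2}). The error is in the lifting step. The proof of \cite[Lemma 9]{shang} takes $U_{k+1}U_{k+1}^T$ to be the projector onto the range of $P_k$, which is impossible when $\textup{rank}(P_k)>d$. Our proof needs none of these four stages.

We know of no other proof or correction of Claim \ref{claim}. Shang et al.\ attribute part of their argument to \cite{liu}. We have not examined the proofs in that paper, and our counterexamples concern only the arXiv text of \cite{shang}.

Several of our ingredients are known. The bounds on the multipliers in Lemma \ref{threshold} are those used by Lin, Chen and Ma \cite{lin} for the convex problem. The first step of Lemma \ref{bounded} adapts the usual distance estimate for convex ADMM with increasing penalties \cite{lin,aybat}. We center that estimate at the trivial point $(L,S)=(0,D)$ instead of at a solution. Since $L=0$ is available for every $U$, the estimate survives arbitrary changes of the subspace. Certifying a factorized solution by the spectral norm of a dual matrix is also standard for smooth losses; see Mishra et al.\ \cite[Propositions 2.2 and 2.3]{mishra}, Driggs, Becker and Aravkin \cite[Section 3.4]{driggs}, and Ciliberto, Stamos and Pontil \cite{ciliberto}. Our additional residual is of this kind.

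\section{THEORETICAL ANALYSIS}
In this section, $U_{k+1}$ may be \emph{any} matrix with orthonormal columns, and the penalties after $\alpha_0$ need only satisfy (\ref{penalty}). The results therefore cover the QR update with any treatment of rank deficiency, the Procrustes update, changes of $d$ during the run, and the cap $\alpha_{\max}$.

\subsection{Properties of the Iterates}
The first lemma records what the two thresholding steps do.

\begin{lemma}\label{threshold}
For every $k\ge0$, with $G_{k+1}=U_{k+1}U_{k+1}^T\hY_{k+1}$, we have
\begin{gather}
Y_k=\PO(Y_k),\qquad\|Y_k\|_\infty\le1,\qquad\langle Y_k,S_k\rangle=\|\PO(S_k)\|_1,\label{sfact}\\
\|G_{k+1}\|_2\le\lambda,\qquad
\langle\hY_{k+1},L_{k+1}\rangle=\langle G_{k+1},L_{k+1}\rangle=\lambda\|L_{k+1}\|_*=\lambda\|V_{k+1}\|_*.\label{lfact}
\end{gather}
\end{lemma}

The second lemma bounds the low-rank iterates uniformly.

\begin{lemma}\label{bounded}
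For every $k\ge0$, we have $\lambda\|L_k\|_*\le(2+5\rho)\,mn\,\|D\|_F$.
\end{lemma}

These lemmas are proved in APPENDICES A and B.

\subsection{Suboptimality Analysis}
Lemma \ref{threshold} bounds only the projection of $\hY^*$ onto the range of $U^*$. The quantity missing from Claim \ref{claim} is the amount by which $\hY^*$ itself exceeds that bound:
\[
\varepsilon_2=\max\{\|\hY^*\|_2-\lambda,\ 0\}.
\]

\begin{theorem}\label{main}
Let $c_0=\big((2+5\rho)\,mn\|D\|_F+\|D\|_1\big)/\lambda$. For every rank parameter $d$, the output of Algorithm 1 satisfies
\begin{equation}\label{new}
f^0-\sqrt{mn}\,\varepsilon\ \le\ f^*\ \le\ f^0+c_0\varepsilon_1+\sqrt{mn}\,\varepsilon+\varepsilon_2\|L^0\|_* .
\end{equation}
The upper bound remains true with $f^g$ in place of $f^0$, and with $\|D\|_1/\lambda$ in place of $\|L^0\|_*$.
\end{theorem}

The proof is in APPENDIX C. For $1<\rho\le1.1$ we have
\begin{equation}\label{compare}
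2+5\rho\le7.5\qquad\textup{and}\qquad\frac{\rho(1+\rho)}{\rho-1}>20,
\end{equation}
so $c_0<c_1$. Unlike $c_1$, the constant $c_0$ stays bounded as $\rho\to1$. The slack between them gives back the printed bounds.

\begin{corollary}\label{printed}
Both (\ref{old1}) and (\ref{old2}) hold whenever $\varepsilon_2\le12\sqrt{mn}\,\varepsilon_1$. In particular, they hold if the range of $U^*$ contains that of $P_{k^*}$, since then $\varepsilon_2=0$.
\end{corollary}

The proof is in APPENDIX D. The range condition is the one on which the proof in \cite{shang} relies.

\textbf{Remark:} When $\varepsilon_1<\lambda$, a relative error bound follows even without Lemma \ref{bounded}. Inserting $\lambda\|L^0\|_*\le f^0$ and $\lambda\|L^*\|_*\le f^*$ into inequality (\ref{gap}) of APPENDIX C gives
\[
(\lambda-\varepsilon_1)f^*\le(\lambda+\varepsilon_1+\varepsilon_2)f^0+\lambda\sqrt{mn}\,\varepsilon .
\]

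\section{COUNTEREXAMPLES}
We now show that the corrections are necessary. In all the examples, every entry is observed, $d=1$ and $\rho=1.1$.

\subsection{Failure of the Upper Bounds}
Since $V_0=0$, Algorithm 1 begins with a QR decomposition of the zero matrix. We first use the Householder convention, which returns $U_0$ up to sign. The example uses the weight $\lambda=\sqrt{\max\{m,n\}}$ from the experiments of \cite{shang}, and it allows their tolerance $\varepsilon=10^{-4}$.

\begin{proposition}\label{example1}
Let $\lambda=2$, $0<\varepsilon\le1/3$ and
\[
D=\begin{bmatrix}1&1&1&1\\4&4&-4&-4\\4&4&-4&-4\\4&4&-4&-4\end{bmatrix}.
\]
Then Algorithm 1 stops with $R^*=0$, $\varepsilon_1=0$ and $f^*=52$, whereas $f^0=f^g=4+16\sqrt3<32$. Moreover, (\ref{convex}) has a minimizer with $r=d=1$ and $f^*=f^0+\varepsilon_2\|L^0\|_*$.
\end{proposition}

Here $mn\varepsilon<6$, so (\ref{old1}) and (\ref{old2}) fail whatever constant replaces $c_1$. Letting $\varepsilon\to0$ also shows that the coefficient of $\varepsilon_2\|L^0\|_*$ in (\ref{new}) cannot be lowered. A different convention for the zero matrix does not save the claim.

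\begin{proposition}\label{example2}
Suppose that the QR routine returns a fixed unit vector $u$ on the input $0\in\mathbb{R}^{11}$. Let $\lambda=3/2$ and $0<\varepsilon\le0.01$. Then (\ref{old1}) and (\ref{old2}) fail for some $D\in\{-1,1\}^{11\times1}$.
\end{proposition}

Both propositions are proved in APPENDIX E.

\subsection{Failure of the Lower Bound}
The inequality $f^0\le f^*$ can fail because the output is only nearly feasible. Take $m=n=\lambda=1$, $D=10^{-5}$ and $\varepsilon=10^{-4}$. The first iteration gives $L_1=S_1=0$ and the algorithm stops, so $f^*=0<D=f^0$.

\section{CONCLUSIONS}
We gave a short proof of a corrected suboptimality bound for RBF, and showed that the printed bound is false. The two residuals of \cite{shang} do not certify near optimality by themselves. They do so together with the spectral norm of the final multiplier, however the orthonormal factors were chosen.

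\section*{APPENDIX A: Proof of Lemma \ref{threshold}}
\begin{proof}
For $k=0$, (\ref{sfact}) is trivial. By lines 4 and 5 of Algorithm 1, $Y_{k+1}$ vanishes outside $\Omega$, and on $\Omega$ it is $Y_k+\alpha_k(D-L_{k+1})$ clipped entrywise to $[-1,1]$. At a position of $\Omega$ where $S_{k+1}$ is nonzero, the entry of $Y_{k+1}$ is the sign of the entry of $S_{k+1}$. This proves (\ref{sfact}).

Write $U=U_{k+1}$, and take an SVD $U^TP_k=\sum_is_ia_ib_i^T$. Then
\[
L_{k+1}=\sum_i\max\{s_i-\lambda/\alpha_k,0\}\,(Ua_i)b_i^T,\qquad
G_{k+1}=\sum_i\min\{\alpha_ks_i,\lambda\}\,(Ua_i)b_i^T .
\]
The vectors $Ua_i$ are orthonormal, so $\|G_{k+1}\|_2\le\lambda$ and $\langle G_{k+1},L_{k+1}\rangle=\lambda\|L_{k+1}\|_*=\lambda\|V_{k+1}\|_*$. The remaining equality in (\ref{lfact}) follows from $UU^TL_{k+1}=L_{k+1}$.
\end{proof}

\section*{APPENDIX B: Proof of Lemma \ref{bounded}}
\begin{proof}
We use the same principle twice: to bound a sequence, it suffices to bound its first term and every term at which it increases. Put $\kappa=N\|D\|_F$. For a given $k\ge0$, write $A=D-S_k$, $B=Y_k/\alpha_k$, $L=L_{k+1}$ and $G=G_{k+1}$. By (\ref{penalty}) and (\ref{sfact}),
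\[
\|B\|_F\le N/\alpha_0=\kappa,\qquad\langle Y_k,A\rangle\le\|D\|_1\le\kappa .
\]

\textbf{1.} \emph{The Frobenius norm.} Let $X_k=D-S_k-Y_k/\alpha_{k-1}$, where $\alpha_{-1}=\alpha_0$. Then $X_0=D$, and line 5 of Algorithm 1 gives $X_{k+1}=L-B$. Expanding squares, and using $A+B-L=\hY_{k+1}/\alpha_k$, (\ref{lfact}) and (\ref{penalty}), we obtain
\begin{align*}
\|X_{k+1}\|_F^2\le\|L-A\|_F^2+\|L-B\|_F^2&=\|A\|_F^2+\|B\|_F^2-2\lambda\|L\|_*/\alpha_k,\\
\|X_k\|_F^2=\|A-Y_k/\alpha_{k-1}\|_F^2&\ge\|A\|_F^2+\|B\|_F^2-2\rho\kappa/\alpha_k .
\end{align*}
So $\|X_{k+1}\|_F>\|X_k\|_F$ forces $\lambda\|L\|_*<\rho\kappa$, and then $\|X_{k+1}\|_F\le\|L\|_*+\|B\|_F\le(1+\rho/\lambda)\kappa$. Since $\|X_0\|_F\le\kappa$, this bound holds for the whole sequence. Hence, for every $k$,
\begin{equation}\label{frob}
\|L\|_F=\|X_{k+1}+B\|_F\le(2+\rho/\lambda)\kappa .
\end{equation}

\textbf{2.} \emph{The trace norm.} Let $Z=\alpha_k(P_k-L_k)$. This is $\alpha_0D$ for $k=0$, and $Y_k+(\alpha_k/\alpha_{k-1})(Y_k-Y_{k-1})$ for $k\ge1$. In both cases $\|Z\|_F\le(1+2\rho)N$. Suppose that $\|L\|_*>\|L_k\|_*$. Then (\ref{lfact}) gives
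\[
0<\alpha_k\langle G,L-L_k\rangle=\langle G,Z-\hY_{k+1}\rangle=\langle G,Z\rangle-\|G\|_F^2,
\]
so $\|G\|_F\le\|Z\|_F\le(1+2\rho)N$. Also $\|G\|_F\le N\|G\|_2\le N\lambda$. By (\ref{frob}),
\[
\lambda\|L\|_*=\langle G,L\rangle\le2\kappa\|G\|_F+\rho\kappa\|G\|_F/\lambda\le(2+5\rho)N\kappa .
\]
Since $L_0=0$ and $N\kappa=mn\|D\|_F$, the lemma follows.
\end{proof}

\section*{APPENDIX C: Proof of Theorem \ref{main}}
\begin{proof}
Lemma \ref{threshold} and $S^*=D-L^*-R^*$ give the identity
\[
f^*=\langle Y^*,S^*\rangle+\langle\hY^*,L^*\rangle
=\langle Y^*,D\rangle+\langle\hY^*-Y^*,L^*\rangle-\langle Y^*,R^*\rangle .
\]
The matrix $Y^*$ is supported on $\Omega$, so $\langle Y^*,D\rangle=\langle Y^*,S^0\rangle+\langle Y^*,L^0\rangle$. Moreover, $\|Y^*\|_\infty\le1$, $\|Y^*\|_2\le\lambda+\varepsilon_1+\varepsilon_2$ and $\|R^*\|_1\le N\varepsilon$. Therefore
\begin{equation}\label{gap}
f^*\le f^0+(\varepsilon_1+\varepsilon_2)\|L^0\|_*+\varepsilon_1\|L^*\|_*+N\varepsilon .
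\end{equation}
By (\ref{trivial}) and Lemma \ref{bounded}, $\|L^0\|_*+\|L^*\|_*\le c_0$. This proves the upper bound, and its two variants follow from (\ref{trivial}).

Finally, $(L^*,\PO(S^*+R^*))$ is feasible for (\ref{convex}), so $f^0\le f^*+\|R^*\|_1\le f^*+N\varepsilon$.
\end{proof}

\section*{APPENDIX D: Proof of Corollary \ref{printed}}
\begin{proof}
By (\ref{compare}) and (\ref{trivial}),
\[
c_1-c_0\ge12\,mn\|D\|_F/\lambda\ge12N\|D\|_1/\lambda\ge12N\|L^0\|_* .
\]
If $\varepsilon_2\le12N\varepsilon_1$, Theorem \ref{main} thus gives $f^*\le f^0+c_1\varepsilon_1+mn\varepsilon$. This implies (\ref{old1}), since $f^0\le f^g$.

It also implies (\ref{old2}), because the last term there is nonnegative. Indeed, that term is zero if $L^0=0$. If $L^0\ne0$, then $f^0\le\|D\|_1\le\|\PO(S^0)\|_1+N\|L^0\|_*$ shows that $\lambda\le N$.

If the range of $U^*$ contains that of $P_{k^*}$, then $\hY^*=G^*$ by (\ref{yhat}), and $\varepsilon_2=0$ by (\ref{lfact}).
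\end{proof}

\section*{APPENDIX E: Proofs of Propositions \ref{example1} and \ref{example2}}
In both proofs we put $t_k=\sum_{j<k}\alpha_j=10(1.1^k-1)/\|D\|_F$; the cap $\alpha_{\max}$ is not reached. We compute $Y_{k+1}$ by clipping, as in APPENDIX A, and then $R_{k+1}=(Y_{k+1}-Y_k)/\alpha_k$.

\begin{proof}[Proof of Proposition \ref{example1}]
Let $e=(1,0,0,0)^T$, $w=(0,1,1,1)^T$, $p=(1,1,1,1)^T$ and $q=(1,1,-1,-1)^T$. Then $e\perp w$, $p\perp q$, $D=ep^T+4wq^T$ and $\|D\|_F=14$. We show by induction that $U_k=\pm e$, that $V_k$ is a multiple of $p$, that $S_k$ is a multiple of $wq^T$, and that
\[
Y_k=y_k\,ep^T+z_k\,wq^T,\qquad y_k=\min\{t_k,1\},\quad z_k=\min\{4t_k,1\}.
\]
This is true for $k=0$. If it holds for $k$, then $P_kV_k$ is a possibly zero multiple of $e$, so $U_{k+1}=\pm e$. Since $P_k^Te=(1+y_k/\alpha_k)p$ and $\|p\|_2=\lambda$, we obtain
\[
V_{k+1}=\pm l\,p,\qquad L_{k+1}=l\,ep^T,\qquad l=\max\{1+(y_k-1)/\alpha_k,\,0\}.
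\]
Consequently,
\[
Y_k+\alpha_k(D-L_{k+1})=\min\{y_k+\alpha_k,1\}\,ep^T+(z_k+4\alpha_k)\,wq^T .
\]
The entries of the first row lie in $[0,1]$, so the first row of $S_{k+1}$ is zero. Thresholding and clipping the other rows completes the induction.

Now $4t_4>1$, $t_9<0.97$, $t_{10}>1$ and $\alpha_9<0.17$. The first row of $R_k$ therefore has norm $2$ for $1\le k\le9$, and norm $2(1-t_9)/\alpha_9>1/3$ for $k=10$. Also $Y_{11}=Y_{10}=ep^T+wq^T$, so $R_{11}=0$ and $k^*=10$. For $k\ge5$ the last three rows of $R_k$ vanish, whence $S_{10}=S_{11}=4wq^T$. By (\ref{yhat}), $\varepsilon_1=0$. Moreover, $L^*=D-S^*=ep^T$ and $f^*=48+2\cdot2=52$.

The pair $L^0=4wq^T$, $S^0=ep^T$ is feasible for (\ref{convex}), with $\|L^0\|_*=8\sqrt3$ and value $4+16\sqrt3$. The matrix $W=ep^T+wq^T/\sqrt3$ has $\|W\|_\infty=1$ and $\|W\|_2=\lambda$, so every feasible pair has value at least $\langle W,D\rangle=4+16\sqrt3$. Thus $(L^0,S^0)$ is optimal, and $f^g=f^0$ because $L^0$ has rank one. Finally, $\|\hY^*\|_2=\|ep^T+wq^T\|_2=2\sqrt3$, so
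\[
\varepsilon_2\|L^0\|_*=(2\sqrt3-2)\,8\sqrt3=48-16\sqrt3=f^*-f^0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{example2}]
The average of $(u^TD)^2$ over all sign vectors $D$ is $1$, so we can choose $D$ with $|u^TD|\le1$. Here $t_3=3.31/\sqrt{11}<1<t_4<1.4$.

As long as $V_0=\cdots=V_k=0$, we have $U_{k+1}=u$ and $Y_k=\min\{t_k,1\}D$. Then $\alpha_kP_k$ equals $t_{k+1}D$ for $k\le3$, and $(1+1.1(1-t_3))D$ for $k=4$. In each case $|\alpha_kP_k^Tu|<1.4<\lambda$, so $V_{k+1}=0$. Hence $V_1=\cdots=V_5=0$, and
\[
R_1=R_2=R_3=D,\qquad R_4=(1-t_3)D/\alpha_3,\qquad R_5=0 .
\]
Since $\|R_4\|_F>0.016$, we have $k^*=4$, $S^*=D$ and $f^*=11$. By (\ref{yhat}),
\[
\varepsilon_1=\alpha_4\|R_4\|_2=1.1(\sqrt{11}-3.31)<0.0073 .
\]
Furthermore, $c_1<580$ and $r\le1=d$, and the choice $L=D$ gives $f^0\le f^g\le1.5\sqrt{11}<5$. The right-hand sides of (\ref{old1}) and (\ref{old2}) are thus less than $5+4.24+0.11<11$.
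\end{proof}

\end{document}
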